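\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Isco}{I_{n,sco}}
\newcommand{\Icov}{I_{n,cov}}
\newcommand{\Iobs}{I_{n,obs}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}

\begin{document}
{\noindent\huge\bf Limits of Score-Based Computation of the Fisher Information when a Variance Component Vanishes\par}
\vspace{0.6cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\large Abstract}\\
Delattre and Kuhn compute the empirical Fisher information of a latent variable model along the stochastic approximation EM algorithm. At an interior stationary point they obtain consistency and, after averaging, an error of order $k^{-1/2}$. We show that neither property extends to the boundary. Consider a smooth mixed model in which the iterates converge to a zero random effect variance, where the likelihood has negative slope. With step sizes $k^{-a}$, $1/2<a<1$, the variance entry of their estimate is consistent if and only if $a>2/3$, and diverges if $a<2/3$. The averaged estimate converges to $a^4/(2a-1)^2$ times its target. In a one-parameter Gaussian example, the best rate over all deterministic Robbins--Monro step sequences is $k^{-1/5}$. We then consider all algorithms that access the model only through $N$ conditional draws of the latent variables. Over small analytic perturbations of this example, the minimax error is of exact order $(\log N)^2/\sqrt N$ for the empirical information and $(\log N)^4/\sqrt N$ for the observed information. No such algorithm reaches the rate $N^{-1/2}$ on a generic model of the class. We also find the minimax rates under finite smoothness.

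\section{Introduction}

In mixed effects models, the Fisher information usually has to be computed by simulating the random effects given the data. The classical route is the formula of Louis \cite{Louis} for the observed information, which can be evaluated along the stochastic approximation EM (SAEM) algorithm \cite{DLM}. Delattre and Kuhn \cite{DK} evaluate instead the empirical information, that is, the mean outer product of the individual scores. For curved exponential families they prove consistency when the sufficient statistics stay in a compact set, and a central limit theorem at rate $\sqrt k$ for an averaged estimate at an interior limit. They also propose an algorithm for general models. Their estimate has since become the preconditioner of the Fisher-SGD algorithm \cite{FSGD}, whose analysis assumes that its eigenvalues stay bounded away from zero and infinity.

These results leave out a common situation. The maximum likelihood estimate of a variance component can be zero, and under the null hypothesis of a test for one variance component this typically happens about half of the time. Such tests \cite{BCK} are among the applications that motivate \cite{DK}. Their statistical theory is well developed \cite{Lin,BCK,GBK}, and EM is known to be slow when a variance is small \cite{MvD}. We know of no earlier analysis of the simulated Fisher information in this situation.

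We give two kinds of limits on extending \cite{DK}. Both concern the diagonal entry of the information attached to the variance, for fixed data and exact conditional simulation.

The first kind concerns the algorithms of \cite{DK}, when the iterates converge to a boundary point with a negative variance score. We characterize the step sizes for which the estimate is consistent. For steps $k^{-a}$ the threshold is $a=2/3$, so the exponents $3/5$ and $0.501$, used in \cite{DK} on data simulated with positive variances, lead here to divergence. The averaged estimate has a wrong limit, equal to $3.24$ times its target when $a=3/5$. We verify all the assumptions in the linear mixed model of \cite{DK}, with its three parameters unknown. When the variance is the only parameter and a bias coefficient is nonzero, no deterministic Robbins--Monro sequence improves on the rate $k^{-1/5}$.

The second kind concerns every method that learns about the model only through conditional draws, at parameter values that it may choose adaptively. For a class of nonlinear mixed models we obtain matching upper and lower bounds. They exclude the square root rate even for analytic models. They also show that the empirical information is strictly easier to compute than the observed information in this setting, whereas the simulations of \cite{DK}, made in the interior, favoured neither.

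The closest earlier work is by Doucet, Jacob and Rubenthaler \cite{DJR}. They recover derivatives of a likelihood from posterior moments under an artificial Gaussian prior with small variance, and obtain an error of order $N^{-1/4}$ for an importance sampling estimate of the second derivative. The same conflict between bias and variance appears here, but the small variance is generated by the algorithm, and we seek lower bounds. Treating a Monte Carlo computation as the estimation of an ignored baseline measure is an idea of \cite{Kong}. Our minimax proofs use classical tools: two-point bounds under adaptive sampling \cite{PT}, and kernels with a flat Fourier transform, as in the estimation of analytic densities \cite{GL}.

Section 2 describes the information at a zero variance. Section 3 studies the algorithms of \cite{DK}, and Section 4 studies arbitrary sampling algorithms. A discussion follows, and three standard tools are gathered in the appendix.

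\section{Moment estimates of the Fisher information at a zero variance}

Fix observations $y_1,\dots,y_n$ of $n\ge2$ independent individuals. Individual $i$ has a scalar random effect $Z_i\sim\mathcal N(0,\omega)$. Given $Z_i=z$, its likelihood is $h_i(z;\alpha)$, in which any other latent variables have been integrated out. The parameter is $\theta=(\omega,\alpha)$, and $\omega$ enters only through the law of the $Z_i$. With $\xi\sim\mathcal N(0,1)$, put
\[
g_i(\theta)=\E\,h_i(\sqrt\omega\,\xi;\alpha),\qquad u_i(\theta)=\partial_\omega\log g_i(\theta).
\]
Let $p_i(\cdot;\theta)$ be the conditional density of $Z_i$ given $y_i$. For $x,x'\in\R^n$ we write
\[
\m(x)=\frac1n\sum_i x_i,\qquad \langle x,x'\rangle=\frac1n\sum_i x_ix_i',\qquad \|x\|^2=\langle x,x\rangle,\qquad Px=x-\m(x)\one .
\]
Powers of vectors are taken coordinatewise. The $(\omega,\omega)$ entries of the three moment estimates discussed in \cite{DK} are
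\[
\Isco=\|u\|^2,\qquad \Icov=\|Pu\|^2,\qquad \Iobs=-\m(\partial_\omega u).
\]
The first two are both called the empirical information, and they agree at an interior stationary point. We work at a point $\theta^*=(0,\alpha^*)$ under the following assumption.

\begin{itemize}
\item {\bf (H1)} Each $h_i(\cdot;\alpha)$ is positive and bounded, with a bound that is uniform for $\alpha$ near $\alpha^*$. The function $h_i$ and its first four derivatives in $z$ are continuous in $(z,\alpha)$ near $(0,\alpha^*)$.
\end{itemize}

The first part of the next proposition is a standard computation; compare \cite{Lin} and \cite[Theorem 1]{DJR}.

\begin{proposition}\label{prop:score}
Assume (H1).

(i) The function $u_i$ is continuous at $\theta^*$. Its value and its right derivative in $\omega$ there are
\begin{equation}\label{eq:u}
u_i^*=\frac{h_i''(0;\alpha^*)}{2h_i(0;\alpha^*)},\qquad
\dot u_i^*=\frac{h_i^{(4)}(0;\alpha^*)}{4h_i(0;\alpha^*)}-(u_i^*)^2 .
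\end{equation}

(ii) Let $\omega>0$ and $Z\sim p_i(\cdot;\theta)$. Each moment of $Z/\sqrt\omega$ is bounded for $\theta$ near $\theta^*$. If $\xi$ is the increasing function of $Z$ with law $\mathcal N(0,1)$, the complete data score satisfies
\begin{equation}\label{eq:coupling}
\frac{Z^2-\omega}{2\omega^2}=u_i(\theta)+\frac{\xi^2-1+e}{2\omega},
\end{equation}
where $\E e=0$, and $\E e^2\to0$ as $\theta\to\theta^*$.
\end{proposition}

\begin{proof}
Differentiating the Gaussian density gives Fisher's identity
\[
u_i(\theta)=\frac{\E[(\xi^2-1)h_i(\sqrt\omega\,\xi;\alpha)]}{2\omega g_i(\theta)}=\E\,\frac{Z^2-\omega}{2\omega^2}.
\]
By (H1), $h_i$ differs from its cubic Taylor polynomial at $0$ by at most $Cz^4$, for all $z$ and all $\alpha$ near $\alpha^*$. Hence $u_i(\theta)=h_i''(0;\alpha)/(2h_i(0;\alpha))+O(\omega)$ uniformly in $\alpha$. At $\alpha^*$, dominated convergence shows that the numerator is $\omega h_i''(0)+\omega^2h_i^{(4)}(0)/2+o(\omega^2)$, while $g_i=h_i(0)+\omega h_i''(0)/2+O(\omega^2)$. This proves (i).

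Let $\varphi$ be the standard Gaussian density. The density of $\zeta=Z/\sqrt\omega$ is $\varphi(x)h_i(\sqrt\omega x;\alpha)/g_i(\theta)$. Near $\theta^*$ it is at most $C\varphi(x)$, and it tends to $\varphi(x)$ as $\theta\to\theta^*$. So the moments of $\zeta$ are bounded and its quantiles converge to those of $\xi$. It follows that $\E(\zeta^2-\xi^2)^2\to0$. Take $e=\zeta^2-\xi^2-\E(\zeta^2-\xi^2)$.
\end{proof}

\section{Computing the empirical information by stochastic approximation}

\subsection{Description of the algorithms}

At iteration $k$, the algorithms of \cite{DK} draw $Z_i^k\sim p_i(\cdot;\theta_{k-1})$, independently over $i$ given the past $\F_{k-1}$. The sufficient statistics for the variance, and the variance itself, are updated by
\[
s^k=(1-\gamma_k)s^{k-1}+\gamma_k(Z^k)^2,\qquad \omega_k=\m(s^k),\qquad \omega_0>0 .
\]
The form of the update of $\alpha_k$ will play no role. The three estimates of \cite{DK} have the following $(\omega,\omega)$ entries.
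\begin{itemize}
\item {\bf Exponential family algorithm:} $I^k_{\exp}=\|\hat\Delta(s^k)\|^2$, where $\hat\Delta(s)=Ps/(2\m(s)^2)$.
\item {\bf Averaged estimate:} $I^k_{\rm av}=\|\hat\Delta(\bar s^k)\|^2$, where $\bar s^k=k^{-1}\sum_{l=1}^ks^l$.
\item {\bf General algorithm:} $I^k_{\rm gen}=\|\Delta^k\|^2$, where
\[
\Delta^k=(1-\gamma_k)\Delta^{k-1}+\gamma_kX^k,\qquad X^k=\frac{(Z^k)^2-\omega_{k-1}\one}{2\omega_{k-1}^2}.
\]
\end{itemize}
The general algorithm maximizes a running average $Q_k$ of complete log-likelihoods. We take $Q_0$ to be a complete log-likelihood, so that $\omega_k$ follows the recursion above. We add three assumptions.
\begin{itemize}
\item {\bf (H2)} $\kappa:=-\m(u^*)>0$.
\item {\bf (H3)} The steps $\gamma_k\in(0,1]$ are deterministic, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.
\item {\bf (H4)} $\theta_k\to\theta^*$ almost surely.
\end{itemize}
Thus the parameter estimate is assumed to converge, and only the computation of the information is in question. Assumptions (H1), (H2) and (H4) are verified in Section \ref{sec:lmm}.

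The coordinates of $\hat\Delta(s)$ sum to zero, so the natural target of $I^k_{\exp}$ and $I^k_{\rm av}$ is $\Icov(\theta^*)$. That of $I^k_{\rm gen}$ is $\Isco(\theta^*)$. To treat two cases together, we let $(I^k,R)$ stand for either $(I^k_{\exp},P)$ or $(I^k_{\rm gen},\mathrm{Id})$, and we put $I^*=\|Ru^*\|^2$.

\subsection{Convergence and divergence properties}

Define
\[
t_k=\sum_{j=1}^k\gamma_j,\quad \Pi_{jk}=\prod_{l=j+1}^k(1-\gamma_l),\quad w_{jk}=\gamma_j\Pi_{jk},\quad v_k=\sum_{j=1}^kw_{jk}^2,\quad \rho_k=\frac1{t_k}+t_k\sqrt{v_k}.
\]
Note that $v_k=(1-\gamma_k)^2v_{k-1}+\gamma_k^2$ and $v_k\le1$. Applying \eqref{eq:coupling} to $Z_i^j$ defines variables $\xi_i^j$ and $e_i^j$, and the $\xi_i^j$ are independent standard Gaussians. The vector
\[
G^k=\sum_{j=1}^kw_{jk}\big((\xi^j)^2-\one\big)
\]
has independent centred coordinates, with variance $2v_k$ and fourth moment at most $60v_k^2$.

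\begin{proposition}\label{prop:exp}
Assume (H1) to (H4). Then $t_k\omega_k\to1/(2\kappa)$ almost surely, and
\begin{equation}\label{eq:first}
\Delta^k=u^*+\kappa t_kG^k+o_\Pb(1+\rho_k),\qquad \hat\Delta(s^k)=P\Delta^k+o_\Pb(1+\rho_k).
\end{equation}
If $\alpha$ is known, that is $\alpha_k=\alpha^*$ for all $k$, then
\begin{equation}\label{eq:second}
\Delta^k=u^*+\frac{\dot u^*}{2\kappa t_k}+\kappa t_kG^k+o_\Pb(\rho_k),\qquad
\hat\Delta(s^k)=P\Delta^k+\frac{2Pu^*}{t_k}+o_\Pb(\rho_k).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Decay of the variance.} We have $\omega_k=\omega_{k-1}(1+\gamma_k\eta_k)$, where
\[
\eta_k=\m((Z^k)^2)/\omega_{k-1}-1=2\omega_{k-1}\m(X^k).
\]
The variable $\tilde\eta_k=\eta_k-2\omega_{k-1}\m(u(\theta_{k-1}))$ is conditionally centred. By Proposition \ref{prop:score}(ii) and (H4), $\sup_k\E[\eta_k^4\mid\F_{k-1}]<\infty$ almost surely. Hence the series $\sum\gamma_k\tilde\eta_k$, $\sum\gamma_k^2\eta_k^2$ and $\sum\gamma_k^2\eta_k^4$ converge almost surely. The identity $1/(1+x)=1-x+x^2/(1+x)$ gives
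\[
\frac1{\omega_k}=\frac{1+d_k}{\omega_{k-1}}-2\gamma_k\m(u(\theta_{k-1})),\qquad
d_k=-\gamma_k\tilde\eta_k+\frac{\gamma_k^2\eta_k^2}{1+\gamma_k\eta_k}.
\]
Both $\sum d_k$ and $\sum d_k^2$ converge. So for a large random $k_0$, the products $L_k=\prod_{j=k_0+1}^k(1+d_j)$ tend to a limit $L\in(0,\infty)$. Therefore
\[
\frac1{\omega_kL_k}=\frac1{\omega_{k_0}}+\sum_{j=k_0+1}^k\frac{(2\kappa+o(1))\gamma_j}{L_j}\sim\frac{2\kappa t_k}{L},
\]
which means that $\omega_k\sim\tilde\omega_k:=1/(2\kappa t_k)$.

\emph{Noise terms.} For $p\in\{0,2,3\}$ let
\[
M_p^k=\sum_{j\le k}w_{jk}\omega_{j-1}^p\big(X^j-u(\theta_{j-1})\big)=\frac12\sum_{j\le k}w_{jk}\omega_{j-1}^{p-1}\big((\xi^j)^2-\one+e^j\big).
\]
Each coordinate of $M_p^k-\frac12\tilde\omega_k^{p-1}G^k$ is a sum of conditionally centred terms. Their conditional variances add up to at most
\[
C\sum_{j\le k}w_{jk}^2\Big\{(\omega_{j-1}^{p-1}-\tilde\omega_k^{p-1})^2+\omega_{j-1}^{2p-2}\,\E[\|e^j\|^2\mid\F_{j-1}]\Big\}.
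\]
By Lemma \ref{lem:w} this is almost surely $o(t_k^{-2p}\rho_k^2)$. Inequality \eqref{eq:mart} and $t_kG^k=O_\Pb(\rho_k)$ then give
\begin{equation}\label{eq:noise}
\omega_k^{-p}M_p^k=\kappa t_kG^k+o_\Pb(\rho_k).
\end{equation}

\emph{First expansion.} Since $P(Z^j)^2=2\omega_{j-1}^2PX^j$, solving the recursions gives
\begin{align}
\Delta^k&=\Pi_{0k}\Delta^0+\sum_{j\le k}w_{jk}u(\theta_{j-1})+M_0^k,\label{eq:D}\\
Ps^k&=\Pi_{0k}Ps^0+2P\Big(\sum_{j\le k}w_{jk}\omega_{j-1}^2u(\theta_{j-1})+M_2^k\Big).\label{eq:S}
\end{align}
Here $\Pi_{0k}\le e^{-t_k}$. By Lemma \ref{lem:w}, the two sums are $u^*+o(1)$ and $\omega_k^2(u^*+o(1))$. With \eqref{eq:noise}, this proves \eqref{eq:first}.

\emph{Second expansion.} When $\alpha$ is known, $u(\theta_{j-1})-u^*=(\dot u^*+o(1))\tilde\omega_j$. Insert this in \eqref{eq:D} and \eqref{eq:S} and apply Lemma \ref{lem:w} again. We obtain \eqref{eq:second} provided that
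\begin{equation}\label{eq:lag}
\sum_{j\le k}w_{jk}\omega_{j-1}^2=\omega_k^2\big(1+2/t_k+o_\Pb(\rho_k)\big).
\end{equation}
To prove this, sum the increments of $j\mapsto\Pi_{jk}\omega_j^2$:
\[
\omega_k^2-\Pi_{0k}\omega_0^2=\sum_jw_{jk}\omega_{j-1}^2+4\sum_jw_{jk}\omega_{j-1}^3\m(X^j)+\sum_jw_{jk}\omega_{j-1}^2\gamma_j\eta_j^2 .
\]
By Lemma \ref{lem:w} and \eqref{eq:noise} with $p=3$, the second term on the right is
\[
\omega_k^3\big(-4\kappa+o(1)+O_\Pb(\rho_k)\big)=\omega_k^2\big(-2/t_k+o_\Pb(\rho_k)\big).
\]
The third is at most $(\sum_jw_{jk}^2\omega_{j-1}^4)^{1/2}(\sum_j\gamma_j^2\eta_j^4)^{1/2}$. By Lemma \ref{lem:w} this is $O(t_k^{-2}\sqrt{v_k}+t_k^{-4})=o(\omega_k^2\rho_k)$. Hence \eqref{eq:lag} holds.
\end{proof}

We can now characterize the step sizes that give a consistent estimate.

\begin{theorem}\label{th:threshold}
Assume (H1) to (H4). Then $I^k\to I^*$ in probability if and only if $t_k^2v_k\to0$.

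Suppose moreover that $\gamma_k\sim ck^{-a}$ with $c>0$ and $1/2<a<1$, and let $W$ be a standard Gaussian vector in $\R^n$.
\begin{itemize}
\item If $a>2/3$, then $I^k\to I^*$ in probability.
\item If $a=2/3$, then $I^k$ converges in law to $\|R(u^*+3\kappa c^{3/2}W)\|^2$.
\item If $a<2/3$, then $k^{3a-2}I^k$ converges in law to $\kappa^2c^3(1-a)^{-2}\|RW\|^2$. In particular $I^k\to\infty$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:first}. Conversely, suppose that $\sigma_k=\kappa t_k\sqrt{2v_k}$ tends to $\sigma\in(0,\infty]$ along a subsequence. The vectors $G^k/\sqrt{2v_k}$ have bounded fourth moments. Along a further subsequence they thus converge in law to a centred vector $W'$ with identity covariance. If $\sigma<\infty$, then $I^k$ converges in law to $\|R(u^*+\sigma W')\|^2$, whose mean is $I^*+\sigma^2\,\mathrm{rank}(R)/n>I^*$. If $\sigma=\infty$, then $I^k/\sigma_k^2$ converges in law to $\|RW'\|^2$, whose mean is positive. In both cases $I^k$ does not tend to $I^*$.

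For power steps, $t_k\sim ck^{1-a}/(1-a)$. With $\gamma_k'=\gamma_k(2-\gamma_k)$ we have
\[
v_k=(1-\gamma_k')v_{k-1}+\gamma_k'\frac{\gamma_k}{2-\gamma_k},
\]
so Lemma \ref{lem:w} for the steps $\gamma_k'$ gives $v_k\sim\gamma_k/2$. Also $w_{jk}\le\gamma_je^{-(t_k-t_j)}$, and for $j\le k$,
\[
\gamma_j/\gamma_k\le C(t_k/t_j)^{a/(1-a)}\le C'e^{(t_k-t_j)/2}.
\]
Hence
\begin{equation}\label{eq:wbound}
w_{jk}\le C'\gamma_ke^{-(t_k-t_j)/2}.
\end{equation}
In particular $\max_jw_{jk}=o(\sqrt{v_k})$, and Lyapunov's theorem shows that $G^k/\sqrt{\gamma_k}$ converges in law to $W$. Since $t_k\sqrt{\gamma_k}\sim c^{3/2}k^{1-3a/2}/(1-a)$, the three cases follow from \eqref{eq:first}.
\end{proof}

In the interior, averaging produces the rate $\sqrt k$. At the boundary it removes the noise but changes the limit, by a factor that does not depend on the model.

\begin{theorem}\label{th:av}
Assume (H1) to (H4), and $\gamma_k\sim ck^{-a}$ with $c>0$ and $1/2<a<1$. Then, in probability,
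\[
I^k_{\rm av}\longrightarrow\frac{a^4}{(2a-1)^2}\,\Icov(\theta^*).
\]
The factor exceeds $1$ for every such $a$.
\end{theorem}

\begin{proof}
Since $\omega_k$ is equivalent to a constant times $k^{a-1}$, we have $\m(\bar s^k)\sim\omega_k/a$ and $k^{-1}\sum_{l\le k}\omega_l^2\sim\omega_k^2/(2a-1)$. Averaging \eqref{eq:S} gives
\[
P\bar s^k=\frac{2\omega_k^2}{2a-1}\big(Pu^*+o(1)\big)+\frac2kP\sum_{j\le k}\Big(\sum_{l=j}^kw_{jl}\Big)\omega_{j-1}^2\big(X^j-u(\theta_{j-1})\big).
\]
The inner sums are bounded by \eqref{eq:wbound}. So the conditional variances in the outer sum add up to $O(\sum_{j\le k}\omega_{j-1}^2)=O(k^{2a-1})$ almost surely. By \eqref{eq:mart}, the last term is $O_\Pb(k^{a-3/2})$, which is $o_\Pb(\omega_k^2)$ because $a>1/2$. Dividing by $2\m(\bar s^k)^2$ gives $\hat\Delta(\bar s^k)\to a^2(2a-1)^{-1}Pu^*$. Finally, $a^2-(2a-1)=(1-a)^2>0$.
\end{proof}

The next result covers all step sequences satisfying (H3), with no monotonicity or regularity condition. Put $b=\dot u^*/(2\kappa)$ for the general algorithm and $b=\dot u^*/(2\kappa)+2u^*$ for the exponential family algorithm. Let $B=2\langle Ru^*,b\rangle$.

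\begin{theorem}\label{th:rate}
Assume (H1) to (H4), that $\alpha$ is known and that $B\ne0$. There is $c_0>0$, not depending on the step sizes, such that
\[
\limsup_k\ \Pb\big(|I^k-I^*|\ge c_0k^{-1/5}\big)>0 .
\]
If $\gamma_k\sim ck^{-4/5}$, then $I^k-I^*=O_\Pb(k^{-1/5})$.
\end{theorem}

\begin{proof}
The lower bound is clear if $I^k$ is inconsistent. By Theorem \ref{th:threshold} we may therefore assume $\rho_k\to0$. Then \eqref{eq:second} gives
\[
I^k-I^*=T_k+o_\Pb(\rho_k),\qquad T_k=B/t_k+2\kappa t_k\langle Ru^*,G^k\rangle .
\]
For $\gamma_k\sim ck^{-4/5}$ we have $\rho_k=O(k^{-1/5})$, which proves the last assertion. In general,
\[
\E T_k^2=B^2/t_k^2+8\kappa^2I^*t_k^2v_k/n\ge c'\rho_k^2,\qquad \E T_k^4\le C\rho_k^4 .
\]
The constants do not depend on the steps, and $c'>0$ because $B\ne0$ forces $I^*>0$. By the Paley--Zygmund inequality, $\liminf_k\Pb(|I^k-I^*|\ge2c_0\rho_k)>0$ for some $c_0>0$ depending only on $c'$.

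It remains to show that $\rho_k>k^{-1/5}/2$ infinitely often. Once $\gamma_k\le1/2$, the recursion for $v_k$ gives
\[
\log\frac{v_{k-1}}{v_k}=\log\Big(1-\frac{\gamma_k^2}{v_k}\Big)-2\log(1-\gamma_k)\le-\frac{\gamma_k^2}{v_k}+3\gamma_k\le4v_k-\gamma_k,
\]
where the last step is $(\gamma_k-2v_k)^2\ge0$. Summing and using $v_k\le1$, we get $t_k\le O(1)+4\sum_{j\le k}v_j$. Suppose that $\rho_k\le k^{-1/5}/2$ for all large $k$. Then $t_k\ge2k^{1/5}$ and $v_k\le\rho_k^4\le k^{-4/5}/16$. This gives $2k^{1/5}\le O(1)+\frac54k^{1/5}$, which is impossible.
\end{proof}

\subsection{Application to linear mixed effects models}\label{sec:lmm}

Consider the model $y_{ij}=\beta+Z_i+\varepsilon_{ij}$ of \cite[Section 4.1]{DK}, with $1\le j\le J$, $J\ge2$, and independent errors $\varepsilon_{ij}\sim\mathcal N(0,\tau)$. All of $\theta=(\omega,\beta,\tau)$ is estimated. Let $\bar y_i$ be the individual means, $\bar y$ the overall mean, and
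\[
S_b=\frac1n\sum_i(\bar y_i-\bar y)^2,\qquad S_w=\frac1{nJ}\sum_{i,j}(y_{ij}-\bar y_i)^2 .
\]

\begin{proposition}\label{prop:lmm}
Assume $(J-1)S_b<S_w$ and (H3). Start SAEM from the sufficient statistics of any latent vector $z^0\ne0$. Then (H1), (H2) and (H4) hold at the maximum likelihood estimate $\theta^*=(0,\bar y,S_w+S_b)$.
\end{proposition}

\begin{proof}
Assumption (H1) is clear. With $\tau^*=S_w+S_b$, formula \eqref{eq:u} gives
\[
u_i^*=\frac{J\{J(\bar y_i-\bar y)^2-\tau^*\}}{2\tau^{*2}},\qquad \kappa=\frac{J\{S_w-(J-1)S_b\}}{2\tau^{*2}}>0 .
\]
To prove (H4), put $\Lambda=\tau+J\omega$. Up to a constant, $-2/n$ times the log-likelihood is
\[
V(\theta)=(J-1)\log\tau+\frac{JS_w}\tau+\log\Lambda+\frac{J\{S_b+(\bar y-\beta)^2\}}\Lambda .
\]
Its sublevel sets in $\{\omega\ge0,\tau>0\}$ are compact. Define
\[
\Psi=\omega^2(\partial_\omega V)^2+\frac{\tau}{2J}(\partial_\beta V)^2+\frac{\tau^2}J(\partial_\tau V)^2 .
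\]
A zero of $\Psi$ has $\beta=\bar y$. If it had $\omega>0$, it would satisfy $\Lambda=JS_b<JS_w/(J-1)=\tau$, which is impossible. So $\theta^*$ is the only zero of $\Psi$, and hence the only minimizer of $V$.

Write $\theta_{k-1}=(\omega,\beta,\tau)$ and $r_{ij}=y_{ij}-\beta-Z_i^k$. Let $\bar r_1$ and $\bar r_2$ be the means of the $r_{ij}$ and of the $r_{ij}^2$. The maximization step reads
\[
\omega_k=(1-\gamma_k)\omega+\gamma_k\m((Z^k)^2),\quad \beta_k=\beta+\gamma_k\bar r_1,\quad \tau_k=(1-\gamma_k)\tau+\gamma_k\bar r_2-\gamma_k^2\bar r_1^2 .
\]
The quantities $\bar y-\beta_k$ and $\omega_k$ are the first two weighted moments of the latent values used so far, and $\tau_k$ is the corresponding weighted variance of the $y_{ij}-Z_i$. So the iterates stay in the convex set $\Theta_0=\{\tau\ge S_w,\ (\bar y-\beta)^2\le\omega\}$, on which $(\bar y_i-\beta)^2\le C\Lambda$.

Given $\F_{k-1}$, the law of $Z_i^k$ is $\mathcal N(J\omega(\bar y_i-\beta)/\Lambda,\ \omega\tau/\Lambda)$. Hence $Z_i^k/\sqrt\omega$ and $r_{ij}/\sqrt\tau$ are Gaussian with uniformly bounded means and variances. With $D=\mathrm{diag}(\omega,\sqrt\tau,\tau)$, the vector $D^{-1}(\theta_k-\theta_{k-1})$ thus has conditional second moment at most $C\gamma_k^2$. Differentiating $V$ shows that $D\nabla V$ and $D(\nabla^2V)D$ are bounded on $\Theta_0$. If $\gamma_k\le1/2$, then $\omega_k\ge\omega/2$ and $\tau_k\ge\tau/2$, so the Hessian bound holds along the segment $[\theta_{k-1},\theta_k]$ with $D$ frozen at $\theta_{k-1}$.

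By Fisher's identity, the conditional means of $\m((Z^k)^2)-\omega$, $\bar r_1$ and $\bar r_2-\tau$ are $-\omega^2\partial_\omega V$, $-\tau\partial_\beta V/(2J)$ and $-\tau^2\partial_\tau V/J$. Taylor's formula now gives, for large $k$,
\[
\E[V(\theta_k)\mid\F_{k-1}]\le V(\theta_{k-1})-\gamma_k\Psi(\theta_{k-1})+C\gamma_k^2 .
\]
By the Robbins--Siegmund theorem, almost surely $V(\theta_k)$ converges and $\liminf\Psi(\theta_k)=0$. The iterates stay in a compact set, so a subsequence tends to $\theta^*$. Therefore $V(\theta_k)\to\min V$ and $\theta_k\to\theta^*$.
\end{proof}

\begin{remark}
The condition $(J-1)S_b<S_w$ says that the usual $F$ statistic is less than $n/(n-1)$. This has positive probability under every parameter value. If the true variance is zero, its probability tends to $1/2$ as $n\to\infty$. For $n\ge3$ we also have $\Icov(\theta^*)>0$ almost surely, so the limit in Theorem \ref{th:av} differs from the target.
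\end{remark}

For Theorem \ref{th:rate}, take the one-parameter model
\begin{equation}\label{eq:toy}
y_i=Z_i+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,1),
\end{equation}
with $\m(y^2)<1$ and the $y_i^2$ not all equal. Here $u_i(\omega)=(y_i^2-1-\omega)/(2(1+\omega)^2)$, so $\m(u(\omega))<0$ for all $\omega\ge0$. Since
\[
\E[\omega_k\mid\F_{k-1}]=\omega_{k-1}+2\gamma_k\omega_{k-1}^2\m(u(\omega_{k-1})),
\]
the Robbins--Siegmund theorem gives $\omega_k\to0$ for every sequence satisfying (H3). Moreover $0<\kappa<1/2$ and $\dot u^*=-2u^*-\one/2$. For the exponential family algorithm, $B=(4-2/\kappa)\Icov(0)\ne0$. For the general algorithm, $B=1/2-2\Isco(0)/\kappa$, which is nonzero for almost every such $y$.

\section{Comparison with arbitrary sampling methods}

The rate $k^{-1/5}$ is specific to the algorithms above. We now ask what can be achieved by any use of conditional draws.

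\subsection{Setting}

We perturb \eqref{eq:toy} into the nonlinear mixed model
\begin{equation}\label{eq:nl}
y_i=Z_i+f(Z_i)+\varepsilon_i,\qquad h_i^f(z)=\exp\{-(y_i-z-f(z))^2/2\},
\end{equation}
whose only parameter is $\omega$. We have dropped a constant factor from $h_i^f$. The function $f$ lies in the closed ball $\U$ of radius $\delta\le1$ about $0$ in one of two Banach spaces $\mathcal B$.
\begin{itemize}
\item $\mathcal B=\mathcal A$: the bounded holomorphic functions on $\{|\mathrm{Im}\,z|<1\}$ that are real on $\R$, with the supremum norm. We then set $\lambda_N=\frac12\log N$.
\item $\mathcal B=\mathcal C^r$: the functions on $\R$ with bounded continuous derivatives of orders $0,\dots,r$, with the norm $\max_{j\le r}\|f^{(j)}\|_\infty$. We then set $\lambda_N=N^{1/(2r)}$.
\end{itemize}
The notation $\|\cdot\|_\infty$ always refers to the real line.

For each budget $N$, a \emph{sampling algorithm} chooses successively $N$ pairs $(i,\omega)$ with $\omega>0$, possibly at random and depending on all earlier draws. For each pair it receives a new draw from the conditional density $p_i^f(\cdot;\omega)$. It then returns a number $\hat I_N$. It knows $y$ and $\U$, but it has access to $f$ only through the draws. We write $\Pb_f$ for the law of the run.

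The derivatives in $\omega$ of the complete log-likelihood, of any order, do not involve $f$. So with exact simulation this class contains the three estimates of Section 3 (with $N=nk$), the Monte Carlo and SAEM versions of Louis' formula, and Fisher-SGD. It also contains every reweighting or extrapolation of their draws that does not evaluate $f$.

We fix data such that
\begin{equation}\label{eq:data}
\m(y^2)<1,\qquad \langle y^2-\one,y\rangle\ne0,\qquad \langle Py^2,y\rangle\ne0,\qquad \m(y)\ne0 .
\end{equation}
The last three conditions exclude a set of Lebesgue measure zero. One example is $y=(0,1/2)$.

\subsection{Results}

\begin{theorem}\label{th:minimax}
Assume \eqref{eq:data}. Let $I(f)$ be the value at $\omega=0$, in model \eqref{eq:nl}, of $\Isco$ or $\Icov$ (in which case $d=2$) or of $\Iobs$ (in which case $d=4$). Let $\mathcal B$ be $\mathcal A$, or $\mathcal C^r$ with $r\ge d$, and put
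\[
\psi_N=\frac{\lambda_N^d}{\sqrt N}\asymp
\begin{cases}(\log N)^d/\sqrt N&\text{if }\mathcal B=\mathcal A,\\ N^{-(r-d)/(2r)}&\text{if }\mathcal B=\mathcal C^r.\end{cases}
\]
If $\delta$ is small enough, then $\omega=0$ is the unique maximum likelihood estimate for every $f\in\U$, and the following statements hold with constants $c,C>0$ depending on $y$, $\mathcal B$ and $\delta$.
\begin{enumerate}
\item[(i)] For all large $N$, every sampling algorithm satisfies
\[
\sup_{f\in\U}\Pb_f\big(|\hat I_N-I(f)|\ge c\psi_N\big)\ge1/4 .
\]
\item[(ii)] For every sampling algorithm and every positive sequence $\epsilon_N\to0$, there is a dense $G_\delta$ set of $f\in\U$ on which
\[
\limsup_N\Pb_f\big(|\hat I_N-I(f)|>\epsilon_N\psi_N\big)=1 .
\]
\item[(iii)] There is a sampling algorithm, with pairs $(i,\omega)$ fixed in advance, such that $\sup_{f\in\U}\E_f|\hat I_N-I(f)|^2\le C\psi_N^2$ for all large $N$.
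\end{enumerate}
\end{theorem}

Take $\epsilon_N=1/\lambda_N$ in (ii). For every algorithm there are then fixed analytic models, arbitrarily close to the linear one, for which $\sqrt N(\hat I_N-I(f))$ is not tight.

\begin{proof}
\emph{Location of the maximum.} As $\delta\to0$, $h_i^f\to h_i^0$ in $\mathcal C^2$, uniformly over $\U$. For $\mathcal A$ this uses Cauchy's estimates. Since $g_i'(\omega)=\frac12\E h_i''(\sqrt\omega\,\xi)$, the scores converge uniformly on compact subsets of $[0,\infty)$ to those of \eqref{eq:toy}, whose mean is negative. Also $g_i(\omega)\le C\omega^{-1/2}$, while $g_i(0)$ is bounded below. So $0$ is the unique maximizer for small $\delta$.

\emph{Information in one draw.} Let $\varphi_\omega$ be the $\mathcal N(0,\omega)$ density. We have $g_i(\omega)\ge2\varphi_\omega(1)\min_{[-1,1]}h_i^f$, and $\varphi_\omega(z)\le\varphi_\omega(1)$ for $|z|\ge1$. Hence $p_i^f(z;\omega)\le Ce^{-z^2/4}$ for $|z|\ge1$, uniformly in $\omega>0$ and $f\in\U$. For $f,\tilde f\in\U$, the function $\ell=\log(h_i^{\tilde f}/h_i^f)$ satisfies $|\ell(z)|\le C\|f-\tilde f\|_\infty(1+|z|)$. With expectations under $p_i^f(\cdot;\omega)$, the Kullback--Leibler divergence between the two conditional laws is
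\[
\log\E e^\ell-\E\ell\le\E(e^\ell-1-\ell)\le\tfrac12\E\,\ell^2e^{|\ell|}\le C\|f-\tilde f\|_\infty^2 .
\]
This bound is uniform in $(i,\omega)$. The chain rule and Pinsker's inequality give, for every algorithm,
\begin{equation}\label{eq:tv}
d_{TV}(\Pb_f,\Pb_{\tilde f})\le C\sqrt N\,\|f-\tilde f\|_\infty .
\end{equation}

\emph{A perturbation that moves the information.} Write $\lambda=\lambda_N$ and
\[
\phi_N(z)=\frac{1-\cos\lambda z}{\sqrt N}.
\]
Then $\|\phi_N\|_\infty\le2/\sqrt N$, and $\|\phi_N\|_{\mathcal B}\le2$ by the choice of $\lambda$. At $0$, the function $\phi_N$ and its odd derivatives vanish, $\phi_N''(0)=\lambda^2/\sqrt N$ and $\phi_N^{(4)}(0)=-\lambda^4/\sqrt N$.

For $2\le j\le d$, the ratio $(h_i^f)^{(j)}(0)/h_i^f(0)$ equals $(y_i-f(0))f^{(j)}(0)$ plus a polynomial in $y_i,f(0),\dots,f^{(j-1)}(0)$. We insert this in \eqref{eq:u}. The first formula there needs only two derivatives, since $g_i'(0)=h_i''(0)/2$. The derivative of $I$ at $f$ in the direction $\phi_N$ is thus
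\[
\langle Ru^*,y-f(0)\one\rangle\,\psi_N\quad\text{if }I=\|Ru^*\|^2,\qquad
\Big(\frac{\m(y)-f(0)}4+O(\lambda^{-2})\Big)\psi_N\quad\text{if }I=\Iobs .
\]
At $f=0$ we have $u^*=(y^2-\one)/2$, so the leading coefficients are nonzero by \eqref{eq:data}. For small $\delta$ they keep their sign and stay away from zero on the convex set $\U$. Hence, for large $N$,
\begin{equation}\label{eq:sep}
|I(f+x\phi_N)-I(f)|\ge c_1|x|\psi_N\qquad\text{whenever }f,\ f+x\phi_N\in\U .
\end{equation}

\emph{Proof of (i).} Compare $f=0$ and $f=x\phi_N$, where $x\in(0,\delta/2]$ is a constant so small that the bound \eqref{eq:tv} is at most $1/2$. By \eqref{eq:sep}, the two events $\{|\hat I_N-I(f)|<c_1x\psi_N/2\}$ are disjoint. Their probabilities, each under its own $f$, add up to at most $3/2$. One of them is therefore at most $3/4$.

\emph{Proof of (ii).} The set where the conclusion fails is the union, over integers $q\ge2$, of
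\[
F_q=\big\{f\in\U:\ \Pb_f(|\hat I_N-I(f)|\le\epsilon_N\psi_N)\ge1/q\ \text{ for all }N\ge q\big\}.
\]
Each $F_q$ is closed, by \eqref{eq:tv} and the continuity of $I$. Suppose that it has nonempty interior in $\U$. It then contains an open ball of $\mathcal B$, with centre $f$ say. For large $N$ this ball contains the points $f_j=f+j\sqrt{\epsilon_N}\,\phi_N$, $0\le j\le q$. The $q+1$ events $\{|\hat I_N-I(f_j)|\le\epsilon_N\psi_N\}$ are disjoint for large $N$, by \eqref{eq:sep}. By \eqref{eq:tv}, each has $\Pb_f$-probability at least $1/q-o(1)$, which is impossible. So each $F_q$ is nowhere dense, and Baire's theorem applies.

\emph{Proof of (iii).} Fix $i$ and write $h=h_i^f$. We have $0<h\le1$, and $h\ge c_2$ on $[-1,1]$ for a known $c_2>0$. Assume $\lambda\ge1$. Let $K$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. For even $j$ with $0\le j\le d$, put
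\[
T_j=\int K^{(j)}(x)h(x/\lambda)\,dx=\lambda^{-j}\int K(x)h^{(j)}(x/\lambda)\,dx .
\]
We claim that
\begin{equation}\label{eq:bias}
|T_j-\lambda^{-j}h^{(j)}(0)|\le C/\sqrt N .
\end{equation}
For $\mathcal C^r$, the function $h$ is bounded in $\mathcal C^r$, and $K$ has integral one and vanishing moments of all positive orders. Taylor's formula bounds the error by $C\lambda^{-r}=C/\sqrt N$. For $\mathcal A$, we have $|h(z)|\le Ce^{-(\mathrm{Re}\,z)^2/4}$ in the strip. Shifting the contour bounds the Fourier transform of $h$ at $\nu$ by $Ce^{-|\nu|}$. The error is then at most $C\lambda^{-j}\int_\lambda^\infty\nu^je^{-\nu}d\nu\le C'e^{-\lambda}=C'/\sqrt N$. This proves \eqref{eq:bias}.

We estimate $T_j$, up to a factor independent of $j$, by sampling at geometrically spaced variances. Let $E_0=[-1,1]$ and $E_l=\{2^{l-1}<|x|\le2^l\}$ for $l\ge1$. For each $l\ge0$, make $N_l=\lfloor N/(n2^{l+1})\rfloor$ draws for individual $i$ at $\omega=4^l/\lambda^2$. This uses at most $N$ draws in total. If $q_l$ is the $\mathcal N(0,4^l)$ density, a rescaled draw $x=\lambda Z$ has density $q_l(x)h(x/\lambda)/g_i(\omega)$, where the constant $g_i(\omega)\le1$ is unknown.

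Let $A_l$ and $B_{lj}$ be the sample means, over these rescaled draws, of
\[
\one_{E_0}(x)/q_l(x)\qquad\text{and}\qquad K^{(j)}(x)\one_{E_l}(x)/q_l(x).
\]
Since $q_l\ge c2^{-l}$ on $[-2^l,2^l]$ and $K$ is a Schwartz function, these two functions are bounded by $C2^l$ and $C8^{-l}$ respectively. Put $H=\int_{-1}^1h(x/\lambda)dx\in[2c_2,2]$. Then $\E A_l=H/g_i(\omega)\ge c_2$, and the unknown constant cancels in the ratio
\[
\mu_{lj}:=\frac{\E B_{lj}}{\E A_l}=\frac1H\int_{E_l}K^{(j)}(x)h(x/\lambda)\,dx=O(8^{-l}).
\]
If $N_l\ge1$, set $\hat\mu_{lj}=B_{lj}/\max(A_l,c_2)$. Then
\[
|\hat\mu_{lj}-\mu_{lj}|\le c_2^{-1}\big(|B_{lj}-\E B_{lj}|+|\mu_{lj}|\,|A_l-\E A_l|\big),
\]
whose $L^2$ norm is at most $C4^{-l}/\sqrt{N_l}\le C'2^{-l}/\sqrt N$. If $N_l=0$, set $\hat\mu_{lj}=0$. The bound $C'2^{-l}/\sqrt N$ on the error still holds, because then $2^{l+1}>N/n$.

Now $\sum_l\mu_{lj}=T_j/H$. By \eqref{eq:bias}, $\hat\mu_j=\sum_l\hat\mu_{lj}$ is within $C/\sqrt N$ of $\lambda^{-j}h^{(j)}(0)/H$ in $L^2$. Since $h(0)/H\ge c_2/2$, the same inequality for ratios shows that
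\[
\lambda^j\hat\mu_j/\max(\hat\mu_0,c_2/2)
\]
estimates $h^{(j)}(0)/h(0)$ with $L^2$ error at most $C\lambda^j/\sqrt N$. Project these estimates onto a bounded interval containing all possible true values. By \eqref{eq:u}, $I(f)$ is a polynomial in the ratios $h_i^{(j)}(0)/h_i(0)$ with $j\le d$ even. Substituting their estimates proves (iii).
\end{proof}

Excluding the boundary itself does not restore a uniform square root rate.

\begin{proposition}\label{prop:interior}
Let $y=(0,\sqrt2)$ and $\mathcal B=\mathcal A$. Let $\U_+$ be the set of $f\in\U$ whose log-likelihood has a unique maximizer $\hat\omega_f$, with $\hat\omega_f>0$ and a negative second derivative there. There is $c>0$ such that, for all large $N$, every sampling algorithm satisfies
\[
\sup_{f\in\U_+}\Pb_f\big(|\hat I_N-\Isco(\hat\omega_f)|\ge c(\log N)^2/\sqrt N\big)\ge1/4 .
\]
\end{proposition}

\begin{proof}
Take $f=x\phi_N$ with $x\in(0,\delta/2]$ fixed, and $\psi_N=\lambda_N^2/\sqrt N$. As $N\to\infty$, $f\to0$ in $\mathcal C^4$. Since $g_i^{(j)}(\omega)=2^{-j}\E h_i^{(2j)}(\sqrt\omega\,\xi)$, the scores and their first derivatives converge, uniformly on compact sets, to those of \eqref{eq:toy}. The limiting mean score is $-\omega/(2(1+\omega)^2)$, and the limit of $\partial_\omega u(0)$ is $(1/2,-3/2)$. Moreover
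\[
u(0)=(-1/2,\ 1/2+x\psi_N/\sqrt2),
\]
which has positive mean. Together with $g_i(\omega)\le C\omega^{-1/2}$, this shows that $f\in\U_+$ for large $N$ and that $\hat\omega_f\sim x\psi_N/\sqrt2$. The two scores are opposite at $\hat\omega_f$, so
\[
\Isco(\hat\omega_f)=u_1(\hat\omega_f)^2=\frac14-\frac{x\psi_N}{2\sqrt2}+o(\psi_N).
\]
The bound \eqref{eq:tv} did not use \eqref{eq:data}. We conclude as in Theorem \ref{th:minimax}(i), by comparing two small values $x$ and $2x$.
\end{proof}

\section{Conclusion and discussion}

The compactness assumption in the convergence theorem of \cite{DK} cannot be replaced by convergence of the iterates to the maximum likelihood estimate. In the balanced random intercept model that convergence can hold while the information estimate diverges and its averaged version has a wrong limit. Under (H1) to (H4), an exponent $a\in(2/3,1)$ without averaging restores consistency of the variance entry. In model \eqref{eq:nl}, no sampling algorithm restores the square root rate. For analytic models the unavoidable loss is a factor $(\log N)^2$, against $(\log N)^4$ for the observed information. This gives a quantitative reason to prefer the score-based estimate.

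The bounds of Section 4 concern the information carried by conditional draws. They do not apply to a method that evaluates or differentiates $h_i$ in the latent variable, since such a method can use \eqref{eq:u} directly. They show that some such additional access is necessary for the square root rate.

Our results are asymptotic for fixed $n$, and they concern one vanishing variance and exact simulation. Theorem \ref{th:rate} concerns a fixed infinite step sequence and does not cover schedules tuned to a known final iteration. Singular covariance matrices of several random effects, and Markov chain simulation, are not treated here.

\section{Appendix}

\begin{lemma}\label{lem:w}
Assume (H3). Let $x_j=(x+o(1))t_j^p$, with $x,p\in\R$. Then, for every $q>0$,
\[
\sum_{j\le k}w_{jk}x_j=(x+o(1))t_k^p,\qquad \sum_{j\le k}w_{jk}^2(x_j-xt_k^p)^2=o(t_k^{2p}v_k)+O(t_k^{-q}).
\]
\end{lemma}

\begin{proof}
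We have $w_{jk}=\Pi_{jk}-\Pi_{j-1,k}$ and $\Pi_{jk}\le e^{-(t_k-t_j)}$. So the weights sum to $1-O(e^{-t_k})$, and the indices with $t_j<t_k-\sqrt{t_k}$ have total weight at most $e^{-\sqrt{t_k}}$. On these indices $|x_j-xt_k^p|=O(t_k^{|p|})$. On the others, $x_j-xt_k^p=o(t_k^p)$ uniformly. Both assertions follow.
\end{proof}

\paragraph{A martingale inequality.} Let $M$ be a finite sum of adapted, conditionally centred terms, and let $\Sigma$ be the sum of their conditional variances. Stop the sum just before the accumulated variance exceeds $v$, and apply Chebyshev's inequality. For $x,v>0$ this gives
\begin{equation}\label{eq:mart}
\Pb(|M|>x)\le v/x^2+\Pb(\Sigma>v).
\end{equation}
Thus, for a sequence of such sums and deterministic $r_k>0$, $\Sigma_k=o_\Pb(r_k^2)$ implies $M_k=o_\Pb(r_k)$. The same holds with $O_\Pb$.

\paragraph{The Robbins--Siegmund theorem \cite{RS}.} Let $V_k$ and $D_k$ be nonnegative adapted sequences with $\E[V_k\mid\F_{k-1}]\le V_{k-1}-D_{k-1}+c_k$, where $c_k\ge0$ is deterministic and summable. Then almost surely $V_k$ converges to a finite limit and $\sum D_k<\infty$.

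\end{document}
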